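\documentclass[11pt,leqno]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Sharp Simulation Bounds for Average Cost Policy Evaluation Subject to
Total Variation Distance Ambiguity of Small Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many simulated transitions are needed to evaluate a fixed stationary
policy on an arbitrary Borel space, when costs lie in $[0,1]$ and each conditional
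distribution may vary in a total variation ball of radius $R$. The accuracy is
fixed, $R$ tends to zero, and constants may depend on the accuracy. If a state
maximizing the relative value function is supplied, then for every $m\ge12$,
finding the worst-case average cost within $2^{-m}$ takes
$\Theta(R^{-\lfloor m/2\rfloor-1})$ transitions.

First, we construct finite models which give a lower bound for all adaptive
algorithms. Second, we give an algorithm for Borel spaces. The bounds meet, with no
logarithmic loss: finding the normalized value of a given state within $\eps$ takes
$\Theta(R^{-k})$ transitions whenever $\beta_k<2\eps<\beta_{k-1}$. The thresholds
are the values of an explicit open-loop scheduling problem, with $\beta_0=1$,
$\beta_1=1/2$, $\beta_2=1-\sqrt3/2$ and $\beta_k=\Theta(4^{-k})$. The same theorem
gives the exact exponent, away from the corresponding thresholds, for discounted and
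finite horizon costs with a failure state and a horizon proportional to $1/R$.
\end{abstract}

\section{Introduction}
Tzortzis, Charalambous and Charalambous \cite{TCC} study average cost Markov control
against an opponent who chooses each conditional distribution from a total variation
ball. They state dynamic programming equations for Borel spaces, but their policy
iteration algorithms are for finite alphabets. The evaluation step of these
algorithms solves the nominal problem, applies the water-filling solution of
\cite{CTLC}, and solves one more linear problem. This suggests that ambiguity adds
little to the work of evaluating a policy.

In this paper we determine how far policy evaluation can be carried beyond finite
alphabets, given a simulator of the nominal model. It can be carried to every Borel
space, with no irreducibility or continuity assumption. However, every two further
bits of accuracy multiply the required number of transitions by a factor of order
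$1/R$. For the value at a given state, we identify exactly the accuracies at which
the exponent changes.

For finite alphabets, bounds polynomial in the number of states are known for the
discounted problem \cite{Shi} and for the average cost problem \cite{XMA,YCC}. Those
of Yang, Chen and Chi \cite{YCC} are minimax optimal up to logarithms. Bounds free
of the number of states go back to sparse sampling \cite{KMN}. The closest work to
ours is the robust sparse sampling algorithm of Shazman, Lev-Yehudi, Benchetrit and
Indelman \cite{RSS}, for discounted problems with total variation ambiguity and the
failure state assumption of \cite{PXKG}. Its bound is exponential in the horizon,
even for a single action. For optimal stopping with horizon $T$, Chen and Goldberg
\cite{CG} obtain the dimension-free bound $T^{O(1/\eps)}$ at fixed accuracy $\eps$.
Our trade-off is of a similar kind, but we find the optimal exponent itself.

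Section \ref{sec.main} formulates the problem and summarizes the results. Section
\ref{sec.pre} contains preliminaries. The lower bound is proved in Section
\ref{sec.low} and the upper bound in Section \ref{sec.up}. Section \ref{sec.ex}
evaluates the thresholds for three cost criteria.

\subsection{Discussion of the Main Results}\label{sec.main}

\subsubsection{Policy Evaluation with Total Variation Distance Ambiguity}
We fix a stationary Markov policy and absorb it in the notation. A \emph{model}
consists of a Borel space $\X$, a nominal stochastic kernel $Q^o(dz|x)$, and a
measurable cost $f:\X\to[0,1]$. As in \cite{TCC}, total variation distance takes
values in $[0,2]$. A kernel $Q$ is \emph{admissible} if
$\|Q(\cdot|x)-Q^o(\cdot|x)\|_{TV}\le R$ for all $x$. Throughout,
\[
\delta\triangleq R/2\in(0,1/2],\qquad Qv(x)\triangleq\int v(z)Q(dz|x).
\]
With suprema over admissible kernels, the worst-case average cost and its dynamic
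programming equation are
\begin{equation}\label{eq.dp}
J\triangleq\limsup_{n\to\infty}\frac1n\sup_Q\E^Q_x\sum_{t<n}f(x_t),
\qquad J+V(x)=f(x)+\sup_Q QV(x).
\end{equation}
In \cite{TCC} the last supremum is also written as
$Q^oV+\delta(\sup V-\inf V)$. We do not use that form, since it requires nominal
mass at least $\delta$ on the minimizers of $V$. For example, with two states of
costs $0$ and $1$ and both rows equal to $(p,1-p)$, $p<\delta$, it would give
$J=1-p+\delta>1$.

A measure $q$ is a \emph{trimming} of $Q^o(\cdot|x)$ if $0\le q\le Q^o(\cdot|x)$ and
$q(\X)=1-\delta$. Let $Kv(x)$ be the supremum of $\int v\,dq$ over these trimmings.
The operator $K$ is monotone and contracts the supremum norm by the factor
$1-\delta$. Hence
\begin{equation}\label{eq.W}
W=\delta f+KW
\end{equation}
has a unique bounded solution, and $0\le W\le1$. We call $W$ the \emph{normalized
value}. By Proposition \ref{prop.cost}, $V=W/\delta$ solves \eqref{eq.dp} and
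$J=\sup W$. Moreover, $W(z)$ is itself the average cost of the water-filling kernel
which sends all displaced mass to $z$.

To treat other criteria at the same time, fix a nonincreasing \emph{weight}
$c:[0,\infty)\to[0,1]$, and let $W(t,x)$ be the bounded solution of
\begin{equation}\label{eq.Wt}
W(t,\cdot)=\delta\,c(t\delta)f+KW(t+1,\cdot),\quad t=0,1,\dots,
\qquad W(x)\triangleq W(0,x).
\end{equation}
The average cost case \eqref{eq.W} is $c\equiv1$.

\subsubsection{Simulation Complexity and Its Thresholds}
A \emph{call} at a state $x$ returns $f(x)$ and an independent sample from
$Q^o(\cdot|x)$. Algorithms may be randomized and adaptive. They know $\X$, $R$, $c$
and the accuracy, and only their calls are counted.

\begin{definition}
$N(\eps,R)$ is the least $n$ such that, on every Borel space, some algorithm with at
most $n$ calls estimates $W(x)$ within $\eps$ with probability at least $2/3$, for
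every model and every input state $x$. For $c\equiv1$, $N^*(\eps,R)$ is the
corresponding number for estimating $J$, when the input state is promised to maximize
$W$, or equivalently $V$.
\end{definition}

Some information about the worst state is necessary. If $Q^o$ is the identity, then
$J=\sup f$, which no bounded number of calls can estimate on all spaces.

\begin{definition}\label{def.beta}
A \emph{schedule} is a collection of measurable functions
$b_1,\dots,b_k:[0,\infty)\to[0,1]$ with $\sum_jb_j\le1$. Let $\Pi_1,\dots,\Pi_k$ be
independent Poisson processes with these intensities. A \emph{counter} starts at $k$
and moves from $j$ to $j-1$ at the next point of $\Pi_j$. Let $\tau\in[0,\infty]$ be
the time at which it reaches $0$. The \emph{thresholds} are
\[
\beta_k\triangleq\sup_{b_1,\dots,b_k}\E\,h(\tau),\qquad
h(s)\triangleq\int_s^\infty c(r)e^{-r}dr,\qquad \beta_0\triangleq h(0).
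\]
\end{definition}

The schedule is fixed in advance and does not observe the counter. In the following
statements $\eps$ and $c$ are fixed, $R\to0$, and constants depend only on $\eps$
and $c$.

\textbf{Exact Order for the Normalized Value.} For every weight and every $k\ge1$,
Theorems \ref{thm.low} and \ref{thm.up} give
\begin{equation}\label{eq.main}
N(\eps,R)=\Theta(R^{-k})\qquad\text{if }\ \beta_k<2\eps<\beta_{k-1}.
\end{equation}
This covers every $\eps<\beta_0/2$ other than the points $\beta_k/2$. For instance,
when $c\equiv1$ the order is $R^{-2}$ for $(2-\sqrt3)/4<\eps<1/4$, and both
endpoints are sharp.

\textbf{Exact Order for the Average Cost.} For $c\equiv1$ the same theorems give
\begin{equation}\label{eq.main2}
N^*(\eps,R)=\Theta(R^{-k})\qquad\text{if }\
\beta_k<2\eps<\frac{\beta_{k-1}}{(1+\sqrt{\beta_{k-1}})^2}.
\end{equation}
In particular, $N^*(2^{-m},R)=\Theta(R^{-\lfloor m/2\rfloor-1})$ for every integer
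$m\ge12$ (Corollary \ref{cor.bits}).

The lower bounds hold on finite models of size polynomial in $1/R$, with a known cost
function and an irreducible nominal kernel. They also apply to the minimax control
problem, which contains the case of one action. The upper bounds concern a fixed
policy.

\section{Water-Filling and the Discrete Counter}\label{sec.pre}

\subsection{The Maximizing Kernel}
The next lemma is the water-filling solution of \cite{CTLC}, in the form we need.

\begin{lemma}\label{lem.wf}
For measurable $v:\X\to[0,1]$,
\begin{equation}\label{eq.cake}
Kv(x)=\int_0^1\min\{1-\delta,\,Q^o(v>s|x)\}\,ds,\qquad
\sup_Q Qv=Kv+\delta\sup v.
\end{equation}
The supremum defining $Kv$ is attained by a measurable kernel of trimmings.
\end{lemma}
\begin{proof}
Every trimming satisfies $q(v>s)\le\min\{1-\delta,Q^o(v>s|x)\}$. Let $a(x)$ be the
lower $\delta$-quantile of $v$. Remove all the mass of $\{v<a(x)\}$, and the fraction
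of $\{v=a(x)\}$ which brings the removed mass to $\delta$. This is measurable in $x$
and gives equality for every $s$.

If $Q$ is admissible, then $Q\wedge Q^o$ has mass at least $1-\delta$, so $Q$ is a
trimming plus a measure of mass $\delta$. Conversely, every such sum is admissible.
This proves the second identity.
\end{proof}

Put $h_\delta(t)\triangleq\delta\sum_{i\ge t}c(i\delta)(1-\delta)^i$ and
$\bar h(t)\triangleq(1-\delta)^{-t}h_\delta(t)$. Iterating \eqref{eq.Wt} gives
\begin{equation}\label{eq.rep}
W(x)=\max_{q_0,q_1,\dots}\ \delta\sum_{t\ge0}c(t\delta)\,q_0\cdots q_{t-1}f(x),
\qquad 0\le W(t,x)\le\bar h(t)\le1,
\end{equation}
where the $q_t$ are kernels of trimmings. A \emph{failure state} is a nominally
absorbing state with cost $1$.

\begin{proposition}\label{prop.cost}
\textup{(a)} If $c\equiv1$, then $J=\sup W$ for every initial state, and $V=W/\delta$
solves \eqref{eq.dp}.

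\textup{(b)} If $c$ is integrable and the model has a failure state, then, with the
supremum over time-dependent admissible kernels,
\[
\delta\sup\E_x\sum_{t\ge0}c(t\delta)f(x_t)
=W(x)+\delta\sum_{t\ge0}c(t\delta)\big(1-(1-\delta)^t\big).
\]
\end{proposition}
\begin{proof}
(a) By \eqref{eq.W} and \eqref{eq.cake}, $f+\sup_QQV=V+\sup W$. Since $V$ is bounded,
summing along a trajectory gives $J\le\sup W$. Let $Q_z$ be an optimal trimming for
$W$ plus mass $\delta$ at $z$. Then $f+Q_zV=V+W(z)$, so $Q_z$ has average cost $W(z)$.

(b) Write the kernel at time $t$ as a trimming $q_t$ plus a kernel of mass $\delta$.
Then $\E_xf(x_t)\le q_0\cdots q_{t-1}f(x)+1-(1-\delta)^t$, with equality when the
added mass is placed at the failure state. Now apply \eqref{eq.rep}.
\end{proof}

Part (a) is a form of the classical reduction of average to discounted cost
\cite{Ross}. For finite models, solvability of \eqref{eq.dp} at every positive radius
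is also shown in \cite{WS}.

\subsection{The Counter in Discrete Time}
A \emph{$\delta$-schedule} is an array $p_j(t)\ge0$, $1\le j\le k$, $t=0,1,\dots$,
with $\sum_jp_j(t)\le\delta$. The \emph{discrete counter} starts at $k$. If it is at
$j\ge1$ at time $t$, it moves to $j-1$ with probability $p_j(t)$ and otherwise stays.
Let $\sigma$ be the time at which it reaches $0$, and set $h_\delta(\infty)=0$.

\begin{lemma}\label{lem.counter}
\textup{(a)} Every $\delta$-schedule satisfies $\E h_\delta(\sigma)\le\beta_k+2\delta$.

\textup{(b)} For every $\eta>0$ there is $T>0$ such that, for all small $\delta$,
some $\delta$-schedule vanishing for $t\ge T/\delta$ satisfies
$\E h_\delta(\sigma)\ge\beta_k-\eta$.
\end{lemma}
\begin{proof}
As $c(s)e^{-s}$ is nonincreasing, the sum $\delta\sum_{i\ge t}c(i\delta)e^{-i\delta}$
lies between $h(t\delta)$ and $h(t\delta)+\delta$. It exceeds $h_\delta(t)$ by an
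amount between $0$ and $\delta/(1-e^{-\delta})-1\le\delta$. Therefore
$|h_\delta(t)-h(t\delta)|\le\delta$.

(a) Let $\Delta=-\log(1-\delta)\le\delta/(1-\delta)$. On the slot
$[t\Delta,(t+1)\Delta)$ put $b_j=-\Delta^{-1}\log(1-p_j(t))$. This is a schedule,
because $\prod_j(1-p_j(t))\ge1-\delta$. Realize the discrete counter by letting it
leave $j$ at step $t$ exactly when $\Pi_j$ has a point in slot $t$. The continuous
counter is never behind it, so $\tau\le\Delta\sigma$. Hence
\[
h(\delta\sigma)\le h((1-\delta)\tau)\le h(\tau)+\delta\tau e^{-(1-\delta)\tau}
\le h(\tau)+\delta,
\]
and (a) follows.

(b) Choose a schedule with $\E h(\tau)>\beta_k-\eta$. Since $h(T)\le e^{-T}$, we may
assume that it vanishes after some time $T$. Let $p_j(t)$ be the probability that
$\Pi_j$ has a point in $[t\delta,(t+1)\delta)$. This is a $\delta$-schedule, and we
realize its counter from the $\Pi_j$ as before. On $\{\tau<\infty\}$ the jumps of the
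continuous counter lie in distinct slots once $\delta$ is small, and then the discrete
counter moves in the same slots. Thus $\delta\sigma\to\tau$ on this event, and
Fatou's lemma gives (b).
\end{proof}

\section{The Lower Bound for Finite State Spaces}\label{sec.low}
A transition of probability $p\le\delta$ can be trimmed away entirely. Suppose
instead that it has probability $Mp$ at a random fraction $1/M$ of the steps, and
probability zero at the others. Then little of it can be trimmed, although a single
trajectory has the same law. To see the difference, one must observe two such
transitions from the same state, as in collision arguments for distribution testing
\cite{Pan}. We stack $k$ copies of this mechanism. They share the trimming budget,
which is the origin of the constraint $\sum_jb_j\le1$.

\subsection{Two Models and Their Values}
Fix $k\ge0$ and $\eta>0$. Take $T$ and $p_j(t)$ from Lemma \ref{lem.counter}(b) with
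$\eta/3$ in place of $\eta$. Let $H=\lceil T/\delta\rceil$, fix an integer
$M\ge3/\eta$, and assume $M\delta\le1$. A \emph{type} is a vector
\[
y=(t,a,s_0,\dots,s_{k-1},\omega_1,\dots,\omega_k)\in
\mathcal T\triangleq\{0,\dots,H\}\times\{0,1\}^{k+1}\times\{1,\dots,M\}^k .
\]
Its cost is $f(y)=a$. For $\theta\in\{0,1\}$, set $s_k\triangleq\theta$ and define a
nominal kernel $P_\theta$ on $\mathcal T$ by the following simultaneous, conditionally
independent updates. To \emph{reset} a bit means to set it to $0$. A bit which is not
reset keeps its value.
\begin{enumerate}
\item The clock $t$ becomes $\min\{t+1,H\}$, and the coins $\omega_j$ are redrawn
uniformly.
\item For $1\le j\le k$, the bit $s_{j-1}$ is reset with probability $p_j(t)$ if
$s_j=1$, and with probability $Mp_j(t)\ind\{\omega_j=1\}$ if $s_j=0$.
\item The cost bit $a$ is reset with probability $M\delta(1-s_0)$.
\end{enumerate}
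A type is \emph{initial} if $t=0$ and $a=s_0=\dots=s_{k-1}=1$. The \emph{depth} of a
type is $\min\{j\le k:s_j=0\}$, or $\infty$ if there is no such $j$. Depth never
increases. Let $W_\theta$ denote the normalized value under $P_\theta$.

\begin{lemma}\label{lem.gap}
For all small $\delta$ and every initial type $y$,
\[
W_1(y)=h_\delta(0),\qquad |h_\delta(0)-W_0(y)-\beta_k|\le\eta .
\]
\end{lemma}
\begin{proof}
\emph{Lower bounds on $W_\theta$.} At a type of depth $d$, condition $P_\theta$ on the
event that no bit $s_{j-1}$ with $1\le j\le k$ and $j<d$ is reset. For these $j$ we
have $s_j=1$, so the event has probability at least $1-\delta$. Hence $1-\delta$ times
the conditioned kernel is a trimming. Under the conditioned kernel, the cost remains
$1$ until the time $\sigma'$ at which the depth reaches $0$. By \eqref{eq.rep},
\[
W_\theta(y)\ge h_\delta(0)-\E h_\delta(\sigma').
\]
If $\theta=1$ then $\sigma'=\infty$, which gives $W_1(y)=h_\delta(0)$. If $\theta=0$,
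the coins are still redrawn independently. The depth therefore evolves as the
discrete counter, except that the probability of a move at time $0$ may differ by at
most $M\delta$. Lemma \ref{lem.counter}(a) gives
$h_\delta(0)-W_0(y)\le\beta_k+(M+2)\delta$.

\emph{Upper bound on $W_0$.} For a type $y$ with clock $t$, let
$v(y)=\bar h(t)-W_0(t,y)\ge0$. For $t<H$, equation \eqref{eq.Wt} gives
$v(y)\ge\min_q\int v\,dq$, where $q$ ranges over the trimmings of $P_0(\cdot|y)$.

Define $\psi_0(t)=\bar h(t)$. For $j\ge1$, let $\psi_j(t)=0$ for $t\ge H$, and
\[
\psi_j(t)=(1-\delta)\big[\psi_j(t+1)+p_j(t)\Gamma_j(t)\big],\qquad
\Gamma_j(t)\triangleq\psi_{j-1}(t+1)-\psi_j(t+1).
\]
Backward induction gives
$0\le\psi_j(t)\le(1-\delta)\psi_{j-1}(t+1)\le\psi_{j-1}(t)\le1$, so
$0\le\Gamma_j\le1$. Also $\psi_k(0)=\E h_\delta(\sigma)$. For a type with clock $t$
and depth $j$, put $\psi(y)=\psi_j(t)$. Put $\xi(y)=0$ if $j=0$, and otherwise
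\[
\xi(y)=p_j(t)\Gamma_j(t)\big(M\ind\{\omega_j=1\}-1\big)-\delta\ind\{\omega_j=1\}.
\]

Let $j\ge1$ and $t<H$, and let $q$ be any trimming at $y$. It gives mass at least
$(Mp_j(t)-\delta)\ind\{\omega_j=1\}$ to the event that $s_{j-1}$ is reset. Therefore
$\int\psi\,dq\ge\psi(y)+\xi(y)$. Next, $-\delta\le\xi\le M\delta$, and the mean of
$\xi$ over uniform coins is at least $-\delta/M$. Under $P_0$ the new coins are
independent of the new bits, and $P_0-q$ has mass $\delta$. Thus
$\int\xi\,dq\ge-\delta r$, where $r\triangleq1/M+M\delta$.

We claim that $v\ge\psi+\xi-r$ everywhere. At depth $0$ the nominal expected total
cost is at most $1/(M\delta)$, so $W_0(t,y)\le1/M$ and the claim holds. At $t=H$ and
positive depth it holds because $\psi=0$ and $\xi\le0$. In the remaining cases,
backward induction gives
\[
v(y)\ge\min_q\int(\psi+\xi-r)\,dq\ge\psi(y)+\xi(y)-\delta r-(1-\delta)r .
\]
This proves the claim. At an initial type it yields
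$h_\delta(0)-W_0(y)\ge\beta_k-2\eta/3-(M+1)\delta$.
\end{proof}

\subsection{Indistinguishability}
In the \emph{forest experiment}, an algorithm starts with one root, of initial type
with uniform coins. It may create further roots, choosing their cost bits, with the
other coordinates drawn uniformly. It may also create a child of any existing node,
whose type is drawn from $P_\theta$ given the type of that node. It observes only the
cost bits.

\begin{lemma}\label{lem.forest}
If the algorithm creates at most $n$ children, then the probability of any event
determined by its output differs between $\theta=0$ and $\theta=1$ by at most
$n(M\delta)^{k+1}$.
\end{lemma}
\begin{proof}
Regard each node as having infinitely many children, generated in advance. Reveal all
clocks, and all bits $a,s_0,\dots,s_{k-1}$ at the roots. Their law does not depend on
$\theta$. Let $S_j$ be the array of the bits $s_j$ at all nodes. The arrays can be
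generated in the order $S_k\equiv\theta,S_{k-1},\dots,S_0$, followed by the cost
bits. Each stage uses only the preceding array, the revealed data and fresh
randomness. We simulate the stages one at a time, without knowing $\theta$.

To produce the cost bit of a new child, toss a coin with success probability
$M\delta$. Only on success is it necessary to read $S_0$ at the parent. Thus the
algorithm can be simulated with at most $nM\delta$ reads of $S_0$ in expectation.

We now show that each adaptive read of $S_{j-1}$ can be answered with at most one read
of $S_j$, made with conditional probability at most $M\delta$. Given $S_j$, the resets
of $s_{j-1}$ have the following description. Each edge leaving a node $x$ with clock
$t$ is \emph{flagged} independently with probability $Mp_j(t)$, and only flagged edges
can reset. If $S_j(x)=1$, the flagged edges leaving $x$ reset independently with
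probability $1/M$. If $S_j(x)=0$, they all reset with probability $1/M$, and otherwise
none does. Different nodes are independent.

To answer a read, examine the previously unexamined edges on the path from the root to
the requested node, and record their flags and resets. For an edge leaving $x$, first
draw its flag. If it is the first examined flagged edge leaving $x$, let it reset with
probability $1/M$. This is the correct conditional law for either value of $S_j(x)$.
If it is a later flagged edge, read $S_j(x)$. According to the answer, either draw an
independent outcome or copy the earlier one. This simulation is exact.

The examined edges form a set closed under taking ancestors. Consequently, among the
edges newly examined during one read, only the one nearest the root can have a
previously examined sibling. A read of $S_j$ occurs only if this edge is flagged,
which has conditional probability at most $M\delta$.

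Composing the simulations, we obtain a procedure with the same output law which reads
$S_k$ at most $n(M\delta)^{k+1}$ times in expectation. Its runs for $\theta=0$ and
$\theta=1$ coincide until the first such read.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm.low}
Fix a weight $c$, an integer $k\ge0$ and $\eps>0$, and let $R\to0$.

\textup{(a)} If $2\eps<\beta_k$, then $N(\eps,R)=\Omega(R^{-k-1})$.

\textup{(b)} If $c\equiv1$ and $2\eps<\beta_k/(1+\sqrt{\beta_k})^2$, then
$N^*(\eps,R)=\Omega(R^{-k-1})$.

\noindent Both bounds hold on models with $O(R^{-2k-3})$ states, a cost function known
to the algorithm, and a strictly positive nominal transition matrix.
\end{theorem}
\begin{proof}
(a) Choose $\eta<\beta_k-2\eps$. Put $n=\lfloor(M\delta)^{-k-1}/12\rfloor$ and
$L=6(2n+1)^2$. Consider the chain on $\mathcal T\times\{1,\dots,L\}$ whose type
follows $P_\theta$ and whose index is redrawn uniformly at each step. By
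\eqref{eq.cake}, its normalized value is $W_\theta$. Rename its states by a uniformly
random permutation that preserves the cost. The cost function is then the same for all
permutations and both values of $\theta$. The input is the name of an initial type
with uniform coins and a uniform index. There are $L|\mathcal T|=O(\delta^{-2k-3})$
states.

Run an algorithm with at most $n$ calls, and reveal the permutation only as needed.
When the algorithm calls at a name not seen before, draw the underlying state
uniformly among those of the right cost, repeating the draw if that state already has
a name. When a transition reaches an unnamed state, give it a uniform unused name of
the right cost. The input, the transitions and the first attempts at unseen names
involve at most $2n+1$ independent uniform indices. These are distinct except with
probability $(2n+1)^2/(2L)=1/12$. As long as they are distinct, the run agrees with a
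run of the forest experiment in which nodes receive random names. By Lemma
\ref{lem.forest}, the probabilities of any output event under $\theta=0$ and
$\theta=1$ differ by at most $1/12+2/12=1/4$.

By Lemma \ref{lem.gap}, the values to be estimated are more than $2\eps$ apart. For a
correct algorithm, the probabilities of an output within $\eps$ of $h_\delta(0)$ would
therefore differ by at least $1/3$. This is a contradiction.

(b) Write $\beta=\beta_k$ and $\lambda_0=1/(1+\sqrt\beta)$. Choose
$\lambda<\lambda_0$ with $\lambda\lambda_0\beta>2\eps$. Take the models of (a), with
$\eta$ to be chosen, and multiply their costs by $\lambda$. Add a deterministic path
of $m$ new states of cost $1$ leading to the old input, where
$(1-\delta)^m\to\lambda_0$. The old states have values at most $\lambda$. If $y$ is
the type of the old input, the new state at distance $i$ from it has value
\[
1-(1-\delta)^i\big(1-\lambda W_\theta(y)\big),
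\]
which increases strictly with $i$. By Lemma \ref{lem.gap}, the value at $i=m$ is at
least
\[
1-\lambda_0+\lambda_0\lambda(1-\beta)-\eta-o(1)
=\lambda+\sqrt\beta\,(\lambda_0-\lambda)-\eta-o(1).
\]
For small $\eta$ and $\delta$ this exceeds $\lambda$. The first state of the path is
then the unique maximizer, and we supply it as input. By Proposition
\ref{prop.cost}(a), the average costs for $\theta=1$ and $\theta=0$ differ by at least
$\lambda\lambda_0(\beta-\eta)-o(1)$, which exceeds $2\eps$ for small $\eta$ and
$\delta$. Calls on the path carry no information about $\theta$, so the argument of
(a) applies.

Finally, mix the nominal kernel with the uniform kernel, giving the latter weight
$\varsigma>0$. By \eqref{eq.cake} the values change by at most $\varsigma/\delta$.
Output probabilities change by at most $n\varsigma$. The strict inequalities used
above persist for sufficiently small $\varsigma$.
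\end{proof}

\section{The Matching Upper Bound for Borel Spaces}\label{sec.up}
We construct approximations $\ell_1\le\ell_2\le\dots$ to the value, such that $\ell_j$
can be estimated with $O(\delta^{-j})$ calls. At level $j$, the opponent may single
out for trimming only transitions along which an earlier approximation appears to
drop. Such transitions are rare on average, which controls the number of calls. The
error is then bounded by the same counter as in Section \ref{sec.low}. We use three
known devices: screening in nested simulation \cite{LNS}, random walk tests
\cite{FRPU}, and Monte Carlo Picard iteration \cite{HJKNW}.

\subsection{Screened Dynamic Programming}
Fix $k\ge1$ and $\eta\in(0,1/8]$, and assume $\delta\le\eta$. In this section
$H=\lceil\delta^{-1}\log(1/\eta)\rceil$ and $\Y=\{0,\dots,H\}\times\X$. For $y=(t,x)$
with $t<H$, let $P(\cdot|y)$ be the law of $(t+1,z)$ with $z\sim Q^o(\cdot|x)$, and
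let $F(y)=c(t\delta)f(x)$. Trimmings and $K$ now refer to $P$. Let $\mathcal F$ be
the set of measurable functions $\Y\to[0,1]$ that vanish at $t=H$. All recursions
below are imposed for $t<H$. The solution $w\in\mathcal F$ of $w=\delta F+Kw$
satisfies $w(t,x)\le W(t,x)$ and
\begin{equation}\label{eq.trunc}
0\le W(x)-w(0,x)\le(1-\delta)^H\le\eta .
\end{equation}
Define the substochastic kernel $G$ by
$Gv(t,x)=\delta\sum_{i=0}^{H-t-1}(1-\delta)^iP^iv(t,x)$. Telescoping gives
\begin{equation}\label{eq.G}
G\big(v-(1-\delta)Pv\big)=\delta v,\qquad v\in\mathcal F.
\end{equation}

A \emph{screen} is a measurable function $\phi(y,z)\in[0,1-\delta]$. For
$v\in\mathcal F$ put
\[
D_\phi v(y)\triangleq\sup\Big\{\int\big(Pv(y)-v(z)\big)\nu(dz):\
0\le\nu(dz)\le\delta^{-1}\phi(y,z)P(dz|y),\ \nu(\Y)\le1\Big\}.
\]
Placing mass on the largest positive values of the integrand first, we find
\begin{equation}\label{eq.D}
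D_\phi v(y)=\int_0^1\min\Big\{1,\ \delta^{-1}\!\int\phi(y,z)
\ind\{Pv(y)-v(z)>s\}P(dz|y)\Big\}ds .
\end{equation}
The \emph{screened value} $\ell$ vanishes at $t=H$ and solves
\begin{equation}\label{eq.ell}
\ell=\delta F+(1-\delta)P\ell+\delta D_\phi\ell,
\qquad\text{equivalently}\qquad \ell=G(F+D_\phi\ell).
\end{equation}

\begin{lemma}\label{lem.screened}
The screened value satisfies $0\le\ell\le w$ and is nondecreasing in $\phi$. If
$\pi(y)$ is the $P(\cdot|y)$-probability that $P\ell(y)-\ell(z)>\eta$, then
$G\pi\le3\delta/\eta^2$.
\end{lemma}
\begin{proof}
The right side of the first equation in \eqref{eq.ell} equals
$\delta F+\sup_\nu\int\ell\,dq_\nu$, where
$q_\nu=(1-\delta+\delta\nu(\Y))P-\delta\nu$. Since $\delta\nu\le(1-\delta)P$, each
$q_\nu$ is a trimming. The first two assertions follow by backward induction.

The same representation gives $|\ell-P\ell|\le\delta$, and hence
$\ell^2-(P\ell)^2\le2\delta$. By \eqref{eq.G},
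$G(P(\ell^2)-\ell^2)=\delta GP(\ell^2)-\delta\ell^2\le\delta$. Adding these bounds
yields $G(P(\ell^2)-(P\ell)^2)\le3\delta$. Chebyshev's inequality completes the proof.
\end{proof}

\subsection{The Simulation Algorithm}
A function $v\in\mathcal F$, depending on the model and on $\delta$, has \emph{order}
$j$ if the following holds for every $\zeta>0$. Some procedure, given $y$, returns
$\hat v\in[0,1]$ with $\E|\hat v-v(y)|\le\zeta$, using $O(\delta^{-j})$ calls in
expectation. We call $\hat v$ a \emph{$\zeta$-estimate}. Here and below, constants in
$O(\cdot)$ are independent of $\delta$, $y$ and the model, and each use of a procedure
draws fresh randomness. If $v$ has order $j$, so does $Pv$: average estimates of $v$
at a constant number of independent successors.

Set $\ell_0=0$, and write $d_i(y,z)\triangleq P\ell_i(y)-\ell_i(z)$. Let
$1\le j\le k+1$, and suppose that $\ell_i$ has been defined and has order $i$ for
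$1\le i<j$. Let $\phi_j(y,z)$ be the acceptance probability of the next algorithm, and
let $\ell_j$ be the screened value for $\phi_j$. In particular, $\phi_1=0$ and
$\ell_1=GF$. Lemma \ref{lem.order} shows that the recursion can be continued.

\begin{algorithm}[Screening a transition $(y,z)$ at level $j$]\label{alg.screen}\
\begin{enumerate}
\item With probability $\delta$, reject and stop.
\item Run the following \emph{test} for each $1\le i<j$, using the same procedures at
every level $j$. A \emph{trial} computes $(\eta^2/8)$-estimates of $P\ell_i(y)$ and
$\ell_i(z)$. It is positive if the first exceeds the second by more than $3\eta/2$,
and negative otherwise. The test fails as soon as negative trials outnumber positive
ones. It passes if this has not happened after $n_0=\lceil\log_2(1/\delta)\rceil$
trials.
\item Accept if at least one test passes, and reject otherwise.
\end{enumerate}
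\end{algorithm}

Clearly $\phi_1\le\phi_2\le\dots\le1-\delta$, so $\ell_0\le\ell_1\le\dots\le w$.

\begin{lemma}\label{lem.test}
\textup{(a)} For $0\le i<j$ we have $(1-\phi_j)\,d_i^+\le2\eta$.

\textup{(b)} There is a function $\Lambda\ge1$ with $G\Lambda\le1+3k/\eta^2$ such that,
for $z\sim P(\cdot|y)$, Algorithm \ref{alg.screen} accepts with probability at most
$k\delta\Lambda(y)$ and uses $O(\Lambda(y)\delta^{1-j})$ calls in expectation.
\end{lemma}
\begin{proof}
By Markov's inequality, the estimate of $d_i$ in a trial errs by $\eta/2$ or more with
probability at most $p\triangleq\eta/2\le1/16$.

(a) We may assume $d_i\ge2\eta$, so $i\ge1$. A trial is then negative with probability
at most $p$. By the gambler's ruin formula, test $i$ fails with probability at most
$p/(1-p)\le\eta$. Thus $1-\phi_j\le\delta+\eta\le2\eta$, while $d_i\le1$.

(b) If $d_i\le\eta$, a trial is positive with probability at most $p$. Surviving $r$
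trials requires at least $r/2$ positive ones, which has probability at most
$2^rp^{r/2}\le2^{-r}$. In this case the test passes with probability at most $\delta$
and uses at most $2$ trials in expectation. Let $\pi_i(y)$ be the probability that
$d_i(y,z)>\eta$. For random $z$, test $i$ therefore passes with probability at most
$\delta+\pi_i(y)$. Its expected number of trials is at most
$2+n_0\pi_i(y)\le2+\pi_i(y)/\delta$. Given the past, each trial uses $O(\delta^{-i})$
calls in expectation. Take $\Lambda=1+\delta^{-1}\sum_{1\le i<j}\pi_i$ and apply Lemma
\ref{lem.screened}.
\end{proof}

\begin{algorithm}[Sampling $G(F+D_{\phi_j}v)(y)$, for $v$ of order $j$ and
$0<\zeta<1$]\label{alg.step}\
\begin{enumerate}
\item Draw $I\ge0$ with $\Pr(I=i)=\delta(1-\delta)^i$, and simulate $I$ nominal steps
from $y$. If time $H$ is reached, return $0$. Otherwise let $Y$ be the state reached.
\item Draw $n=\lceil\zeta^{-2}\delta^{-1}\rceil$ successors $z_1,\dots,z_n$ of $Y$,
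and apply Algorithm \ref{alg.screen} to each $(Y,z_r)$.
\item If $z_r$ is rejected, put $\hat Z_r=0$. Otherwise compute $\zeta$-estimates of
$Pv(Y)$ and $v(z_r)$, and let $\hat Z_r$ be the positive part of their difference.
\item Return $F(Y)+\hat D$, where
$\hat D=\int_0^1\min\{1,\#\{r:\hat Z_r>s\}/(n\delta)\}\,ds$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem.order}
The function $\ell_j$ has order $j$.
\end{lemma}
\begin{proof}
Let $v$ have order $j$, and condition on $Y$ in Algorithm \ref{alg.step}. Let $Z_r$ be
defined like $\hat Z_r$, but with exact values in step 3. Replacing $\hat Z_r$ by
$Z_r$ changes $\hat D$ by at most $(n\delta)^{-1}\sum_r|\hat Z_r-Z_r|$. By Lemma
\ref{lem.test}(b), this has mean at most $2k\zeta\Lambda(Y)$.

For fixed $s$, the count $A=\#\{r:Z_r>s\}$ is binomial with parameters $n$ and
$p=\Pr(Z_1>s)$. For $a,b\ge0$ we have
$|\min\{1,a\}-\min\{1,b\}|\le|a-b|/\max\{1,b\}$. Therefore
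\[
\E\Big|\min\Big\{1,\frac A{n\delta}\Big\}-\min\Big\{1,\frac p\delta\Big\}\Big|
\le\frac{\sqrt{p/n}}{\max\{\delta,p\}}\le\frac1{\sqrt{n\delta}}\le\zeta .
\]
Together with \eqref{eq.D}, this gives
$\E|\hat D-D_{\phi_j}v(Y)|\le\zeta(1+2k\Lambda(Y))$. Steps 2 and 3 use
\[
n\cdot O(\Lambda(Y)\delta^{1-j})+nk\delta\Lambda(Y)\cdot O(\delta^{-j})
=O(\Lambda(Y)\delta^{-j})
\]
calls in expectation.

Now $Y$ is drawn from $G(\cdot|y)$, and $G\Lambda\le1+3k/\eta^2$. The whole algorithm
thus uses $O(\delta^{-j})$ calls in expectation. Its output lies in $[0,2]$ and has
bias at most $C\zeta$, where $C$ depends only on $k$ and $\eta$. Averaging
$\lceil\zeta^{-2}\rceil$ runs and truncating at $1$ shows that
$\min\{1,G(F+D_{\phi_j}v)\}$ has order $j$.

Hence each Picard iterate $v_0=0$, $v_{r+1}=\min\{1,G(F+D_{\phi_j}v_r)\}$ has order
$j$. Let $E_r(t)=\sup_x|v_r(t,x)-\ell_j(t,x)|$. The definition of $D_\phi$ and
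\eqref{eq.ell} give $E_{r+1}(t)\le2\delta\sum_{s=t+1}^HE_r(s)$. By induction,
\[
E_r(t)\le(2\delta)^r\binom{H-t}r\le\frac{(2+2\log(1/\eta))^r}{r!}.
\]
The convergence is uniform in $\delta$ and in the model, so $\ell_j$ has order $j$.
\end{proof}

\subsection{The Error at Level $k$}

\begin{lemma}\label{lem.err}
For every model and every $x$, we have $0\le W(x)-\ell_k(0,x)\le\beta_k+8\eta$.
\end{lemma}
\begin{proof}
Let $q=P-\delta\mu$ be an optimal kernel of trimmings for $w$, so that $\mu$ is a
stochastic kernel. Define
\[
e_j\triangleq w-\ell_j,\qquad
p_j(y)\triangleq\delta\int(\phi_{j+1}-\phi_j)(y,z)\,\mu(dz|y).
\]
The screens increase with $j$, so $p_j\ge0$ and $\sum_{j=1}^kp_j\le\delta$.

Let $1\le j\le k$. The measure $\nu=\phi_j\mu$ is feasible in the definition of
$D_{\phi_j}$, and $q\ell_j=(1-\delta)P\ell_j+\delta\int d_j\,d\mu$. Subtracting
\eqref{eq.ell} from $w=\delta F+qw$, we obtain
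\begin{equation}\label{eq.e1}
e_j\le qe_j+\delta\int(1-\phi_j)d_j\,d\mu .
\end{equation}
Since $\ell_j\ge\ell_{j-1}$, we have $d_j\le d_{j-1}+P(\ell_j-\ell_{j-1})$. Applying
Lemma \ref{lem.test}(a) at levels $j+1$ and $j$ gives
\begin{align*}
(1-\phi_j)d_j&=(1-\phi_{j+1})d_j+(\phi_{j+1}-\phi_j)d_j\\
&\le4\eta+(\phi_{j+1}-\phi_j)\,P(\ell_j-\ell_{j-1}).
\end{align*}
Moreover, $P(\ell_j-\ell_{j-1})\le q(e_{j-1}-e_j)+\delta$. Substitution in
\eqref{eq.e1} yields
\begin{equation}\label{eq.e2}
e_j\le(1-p_j)\,qe_j+p_j\,qe_{j-1}+5\eta\delta .
\end{equation}

Let $Y_0=(0,x),Y_1,\dots,Y_H$ be the Markov chain with kernel $q/(1-\delta)$. This
kernel does not depend on $j$. Given the whole path, run the discrete counter with the
$\delta$-schedule $p_j(Y_t)$, extended by zero for $t\ge H$. Iterate \eqref{eq.e2}
until the counter reaches $0$ or time $H$ is reached. Since $e_0=w$ and all $e_j$
vanish at time $H$, the bound in \eqref{eq.rep} gives
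\[
e_k(0,x)\le\E\big[(1-\delta)^\sigma w(Y_\sigma)\ind\{\sigma\le H\}\big]+5\eta
\le\E h_\delta(\sigma)+5\eta .
\]
Conditionally on the path, the schedule is deterministic. Lemma \ref{lem.counter}(a)
therefore gives $\E h_\delta(\sigma)\le\beta_k+2\eta$. Now add \eqref{eq.trunc}.
\end{proof}

\begin{theorem}\label{thm.up}
Fix a weight $c$, an integer $k\ge1$ and $\eps$ with $2\eps>\beta_k$. Then
$N(\eps,R)=O(R^{-k})$ as $R\to0$. If $c\equiv1$, the same bound holds for
$N^*(\eps,R)$. The algorithm calls only at the input and at states returned by
earlier calls.
\end{theorem}
\begin{proof}
Choose $\eta\le1/8$ with $9\eta\le\eps-\beta_k/2$. By Lemma \ref{lem.order}, an
$(\eta/6)$-estimate of $\ell_k(0,x)$ uses at most $C\delta^{-k}$ calls in expectation.
Stop the procedure if it would exceed $6C\delta^{-k}$ calls. By Markov's inequality,
with probability at least $2/3$ it finishes with error at most $\eta$. Return the
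estimate plus $\beta_k/2$. By Lemma \ref{lem.err}, the result is then within
$\beta_k/2+9\eta\le\eps$ of $W(x)$. If $c\equiv1$ and $x$ maximizes $W$, then
$W(x)=J$.
\end{proof}

Theorem \ref{thm.up}, together with Theorem \ref{thm.low} for $k-1$, proves
\eqref{eq.main} and \eqref{eq.main2}.

\section{Examples}\label{sec.ex}
We now evaluate the thresholds. For a schedule, write $B_j(t)=\int_0^tb_j$, so that
$\sum_jB_j(t)\le t$. The density of $\tau$ at $t$ is $b_1(t)$ times the probability
that the counter is at $1$.

\subsection{Average Cost}
Here $c\equiv1$ and $\beta_k=\sup\E e^{-\tau}$.

\begin{proposition}\label{prop.beta}
We have $\beta_0=1$, $\beta_1=1/2$ and $\beta_2=1-\sqrt3/2$. For $k\ge2$,
\[
(1-\sqrt3/2)\,4^{2-k}\le\beta_k\le\tfrac4{27}\,4^{2-k}.
\]
\end{proposition}
\begin{proof}
For $k=1$ the choice $b_1\equiv1$ is optimal and gives $1/2$.

For $k=2$, let $x(t)$ and $y(t)$ be the probabilities that the counter is at $2$ and
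at $1$. Then $x'=-b_2x$ and $y'=b_2x-b_1y$. Put $\Phi=e^{-t}(x+y)^2/x$. Using
$1-b_2\ge b_1$ and $x^2+3y^2\ge2\sqrt3\,xy$, we find
\[
-\Phi'\ge e^{-t}b_1\frac{(x+y)(x+3y)}x\ge(4+2\sqrt3)\,e^{-t}b_1y .
\]
Integration gives $\E e^{-\tau}\le1/(4+2\sqrt3)=1-\sqrt3/2$. To attain this value, take
$b_2=1$ until the ratio $r=y/x$ reaches $1/\sqrt3$. Then keep the ratio fixed by
taking $b_2=r/(1+2r)$ and $b_1=1-b_2$. Both inequalities are equalities throughout,
and $\Phi\to0$.

Running $b_{k+1}=1$ for time $\log2$ before a schedule for $k$ shows that
$\beta_{k+1}\ge\beta_k/4$. This proves the lower bound.

For the upper bound, let $z(t)$ be the probability that $\Pi_1\cup\Pi_2$ has a point
in $[0,t]$ and that the last such point belongs to $\Pi_2$. Then $z(0)=0$, $z<1$ and
$z'=b_2(1-z)-b_1z$. The counter is at $1$ with probability at most
$z\prod_{j\ge3}(1-e^{-B_j})$. Since $e^{-t}\le\prod_je^{-B_j}$ and
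$e^{-B}(1-e^{-B})\le1/4$,
\[
\E e^{-\tau}\le4^{2-k}\int_0^\infty e^{-B_1-B_2}\,b_1z\,dt .
\]
The function $\Psi=e^{-B_1-B_2}/(1-z)$ satisfies $-\Psi'=b_1e^{-B_1-B_2}/(1-z)^2$. The
integrand is therefore $z(1-z)^2(-\Psi')\le\frac4{27}(-\Psi')$, and $\Psi(0)=1$.
\end{proof}

Since $h(s)\le e^{-s}$, it follows that $\beta_k\to0$ for every weight. Thus
\eqref{eq.main} covers all $\eps<\beta_0/2$ other than the points $\beta_k/2$, as
claimed.

\begin{corollary}\label{cor.bits}
Let $c\equiv1$ and fix an integer $m$. As $R\to0$,
\[
N(2^{-m},R)=\Theta(R^{-\lfloor m/2\rfloor-1})\ \text{ if } m\ge3,\qquad
N^*(2^{-m},R)=\Theta(R^{-\lfloor m/2\rfloor-1})\ \text{ if } m\ge12.
\]
\end{corollary}
\begin{proof}
Let $\eps=2^{-m}$ and $n=\lfloor m/2\rfloor$, so that $4^{-n}\le2\eps\le2\cdot4^{-n}$.
Then $\beta_{n+1}\le\frac{16}{27}4^{-n}<2\eps$. For $n\ge2$ we have
$\beta_n>2.14\cdot4^{-n}>2\eps$, and for $m=3$ we have $\beta_1>2\eps$. The first
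assertion follows from \eqref{eq.main}.

The remaining condition in \eqref{eq.main2} reads $(2\eps)^{-1/2}>1+\beta_n^{-1/2}$.
Now $(2\eps)^{-1/2}\ge2^{n-2}\cdot2\sqrt2$, while
$\beta_n^{-1/2}\le2^{n-2}(1+\sqrt3)$. The difference exceeds $0.09\cdot2^{n-2}$, which
is greater than $1$ for $n\ge6$.
\end{proof}

\subsection{Discounted and Finite Horizon Costs}
Adding an isolated failure state does not change $W$ at the other states. By
Proposition \ref{prop.cost}(b), for an integrable weight \eqref{eq.main} therefore
also gives the complexity of estimating $\delta$ times the worst-case total cost, on
models with a failure state. Write $k(\eps)$ for the exponent in \eqref{eq.main}, and
fix $\alpha>0$. The asymptotic formulas below describe $k(\eps)$ as $\eps\to0$, after
the limit in $R$ has been taken.

The discount factor $e^{-\alpha\delta}$ corresponds to $c(s)=e^{-\alpha s}$. Put
$\rho=1+\alpha$, so that $h(s)=e^{-\rho s}/\rho$, and let
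\[
\kappa\triangleq\max_{s\ge0}e^{-\rho s}(1-e^{-s})=\frac{\rho^\rho}{(1+\rho)^{1+\rho}}.
\]
Then, for $k\ge1$,
\[
\frac{\kappa^{k-1}}{\rho(1+\rho)}\le\beta_k\le\frac{\kappa^{k-1}}{\rho^2},
\qquad\text{and hence}\qquad
k(\eps)=\frac{\log(1/\eps)}{\log(1/\kappa)}+O(1).
\]
For the lower bound, run $b_k,\dots,b_2$ at rate $1$ in turn, each for the maximizing
duration $s$, and then take $b_1=1$. For the upper bound, the counter is at $1$ with
probability at most $\prod_{j\ge2}(1-e^{-B_j})$. Thus
$\E e^{-\rho\tau}\le\kappa^{k-1}\int b_1e^{-\rho B_1}dt\le\kappa^{k-1}/\rho$.

The horizon $\lceil\alpha/\delta\rceil$ corresponds to $c=\ind_{[0,\alpha)}$. Here
\[
\frac{\alpha e^{-\alpha}}{k+1}\big(1-e^{-\alpha/(k+1)}\big)^k\le\beta_k
\le\Big(\frac\alpha k\Big)^k,
\qquad\text{and hence}\qquad
k(\eps)=(1+o(1))\frac{\log(1/\eps)}{\log\log(1/\eps)}.
\]
The lower bound uses $k$ consecutive phases of length $\alpha/(k+1)$. The upper bound
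follows from $\Pr(\tau\le\alpha)\le\prod_jB_j(\alpha)$ and the inequality of
arithmetic and geometric means.

\section{Conclusions}
Policy evaluation under total variation ambiguity can be performed by simulation on
any Borel space. At fixed accuracy and small radius, the number of calls needed for
the normalized value has the order of an integer power of $1/R$, except possibly at a
sequence of thresholds. One open-loop scheduling problem describes both the hardest
models and the error of an optimal algorithm.

We have not determined the order at the thresholds themselves. For the average cost
with a supplied maximizing state, the exact order also remains open when $2\eps$ lies
between $\beta_k/(1+\sqrt{\beta_k})^2$ and $\beta_k$. The constants in the upper bound
grow rapidly as $\eps$ decreases and have not been optimized, and that bound does not
address optimization over policies.

\begin{thebibliography}{99}
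\bibitem{CTLC} C.~D. Charalambous, I. Tzortzis, S. Loyka, and T. Charalambous,
\emph{Extremum problems with total variation distance and their applications},
IEEE Trans. Autom. Control, 59 (2014), pp.~2353--2368.

\bibitem{CG} Y. Chen and D.~A. Goldberg, \emph{Beating the curse of dimensionality in
options pricing and optimal stopping}, arXiv:1807.02227, 2018.

\bibitem{FRPU} U. Feige, P. Raghavan, D. Peleg, and E. Upfal, \emph{Computing with
noisy information}, SIAM J. Comput., 23 (1994), pp.~1001--1018.

\bibitem{HJKNW} M. Hutzenthaler, A. Jentzen, T. Kruse, T.~A. Nguyen, and
P. von Wurstemberger, \emph{Overcoming the curse of dimensionality in the numerical
approximation of semilinear parabolic partial differential equations},
Proc. R. Soc. A, 476 (2020).

\bibitem{KMN} M. Kearns, Y. Mansour, and A.~Y. Ng, \emph{A sparse sampling algorithm
for near-optimal planning in large Markov decision processes}, Mach. Learn., 49
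(2002), pp.~193--208.

\bibitem{LNS} H. Lan, B.~L. Nelson, and J. Staum, \emph{A confidence interval
procedure for expected shortfall risk measurement via two-level simulation},
Oper. Res., 58 (2010), pp.~1481--1490.

\bibitem{PXKG} K. Panaganti, Z. Xu, D. Kalathil, and M. Ghavamzadeh, \emph{Robust
reinforcement learning using offline data}, in Advances in Neural Information
Processing Systems, 2022.

\bibitem{Pan} L. Paninski, \emph{A coincidence-based test for uniformity given very
sparsely sampled discrete data}, IEEE Trans. Inform. Theory, 54 (2008),
pp.~4750--4755.

\bibitem{Ross} S.~M. Ross, \emph{Non-discounted denumerable Markovian decision
models}, Ann. Math. Statist., 39 (1968), pp.~412--423.

\bibitem{RSS} T. Shazman, I. Lev-Yehudi, R. Benchetrit, and V. Indelman, \emph{Online
robust planning under model uncertainty: A sample-based approach}, arXiv:2509.10162,
2025.

\bibitem{Shi} L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist, and Y. Chi, \emph{The curious
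price of distributional robustness in reinforcement learning with a generative
model}, arXiv:2305.16589, 2023.

\bibitem{TCC} I. Tzortzis, C.~D. Charalambous, and T. Charalambous, \emph{Infinite
horizon average cost dynamic programming subject to total variation distance
ambiguity}, arXiv:1512.06510, 2015.

\bibitem{WS} S. Wang and N. Si, \emph{Bellman optimality of average-reward robust
Markov decision processes with a constant gain}, arXiv:2509.14203, 2025.

\bibitem{XMA} Y. Xu, W.~U. Mondal, and V. Aggarwal, \emph{Finite-sample analysis of
policy evaluation for robust average reward reinforcement learning},
arXiv:2502.16816, 2025.

\bibitem{YCC} Y. Yang, Y. Chen, and Y. Chi, \emph{Robust average-reward Markov
decision processes: Minimax-optimal learning via plug-in reductions},
arXiv:2608.06545, 2026.
\end{thebibliography}
\end{document}
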